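# Message and State Cooperation Beyond Noisy Network Coding: Gaussian Capacity with an Unlimited Relay-to-Source Link, and Gains from Interaction

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the relay channel of Li, Simeone and Yener, in which the relay learns an i.i.d. state strictly causally and confers with the source over two noiseless links. For the Gaussian model with receiver noise and an unlimited relay-to-source link, the capacity is found for all powers and every source-to-relay link capacity, including zero. It is achieved by filtering past states linearly and applying dirty-paper coding. Whenever the state information increases this capacity, the noisy network coding rate of Li, Simeone and Yener is strictly smaller, even when optimized over all distributions. For a finite relay-to-source link, the same formula is accurate up to an explicit gap that decays exponentially in the link capacity. For discrete channels, an interactive scheme is given whose rate contains theirs. On a family of channels with two $m$-bit links it attains the capacity $m2^{m/4}$, while every non-interactive code is limited to $4.5m$.

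## I. INTRODUCTION

A node placed near an interferer can measure the interference only after it has acted on the channel. Such outdated knowledge is worthless on a memoryless point-to-point link. Lapidoth and Steinberg [3] showed that it is useful when two transmitters share the channel, because they can describe past states to the receiver.

Li, Simeone and Yener [1], [2] studied this effect in a relay channel with conferencing links. Their main result [1, Proposition 1] is an achievable rate based on noisy network coding [4], which we denote by $R_{\rm LSY}$. They proved it optimal for certain deterministic channels, and when the relay can be told the whole message. In the Gaussian model with receiver noise, their bounds otherwise leave a gap, even if the relay-to-source link is unlimited.

Zaidi and Shamai [5] later studied a multiple access channel with a common message and strictly causal states. Their inner and outer bounds agree when the inputs and output determine the state. The outer bound lets the state description depend on the private input, while the inner bound does not. A similar discrepancy separates compress-and-forward from the strengthened cut-set bound of El Gamal, Gohari and Nair [6]. To our knowledge, the noisy Gaussian case has remained open.

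In this work, $R_{\rm LSY}$ is improved in two ways.

i) For the Gaussian model with an unlimited relay-to-source link, we determine the capacity (Proposition 4). We also identify exactly when the state information is useful there, and show that $R_{\rm LSY}$ is then strictly suboptimal (Proposition 5). The scheme combines Costa's coding [9] with linear filtering, in the manner of precoding for intersymbol interference [10]. The converse adapts [5], [6] and uses the rotation method of Geng and Nair [11].

ii) For discrete channels with arbitrary link capacities, we give a rate that contains $R_{\rm LSY}$ (Proposition 1) and can be exponentially larger (Proposition 3). Here the source hears a report on the state and then helps choose the state description. Kosut, Effros and Langberg [7] gave this task to an additional node, the cooperation facilitator. Large gains from low-rate cooperation in multiple access channels appear in [8].

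*Notation*: Logarithms are to base 2, and $\mathcal C(x)=\frac12\log(1+x)$. We write $x^i=(x_1,\dots,x_i)$ and $x_i^n=(x_i,\dots,x_n)$. The semidefinite order is $\preceq$.

## II. SYSTEM MODEL

The channel $p(y|s,x,x_R)$ is memoryless, with source input $X$, relay input $X_R$ and output $Y$. The states are i.i.d. and independent of the uniform message $W\in[1:2^{nR}]$.

*Definition 1 ([1]):* At time $i$, a code produces:

1) a source-to-relay symbol $T_{SR,i}$ from $(W,T_{RS}^{i-1})$;
2) a relay-to-source symbol $T_{RS,i}$ from $(S^{i-1},T_{SR}^{i-1})$;
3) the inputs $X_i$ from $(W,T_{RS}^i)$ and $X_{R,i}$ from $(S^{i-1},T_{SR}^i)$.

The link alphabets obey $\sum_i\log|\mathcal T_{SR,i}|\le nC_{SR}$ and $\sum_i\log|\mathcal T_{RS,i}|\le nC_{RS}$. The destination estimates $W$ from $Y^n$. The capacity $C$ is the supremum of the rates attainable with vanishing average error probability.

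By $C_{RS}=\infty$ we mean that the source also knows $S^{i-1}$ at time $i$. A code is *non-interactive* if $T_{SR}^n$ is a function of $W$ alone. Only the total link usage is constrained, so conferencing may take place in a few idle slots between blocks.

## III. ACHIEVABLE SCHEME AND UPPER BOUND

Both of our schemes use a standard form of rejection sampling.

*Lemma 1:* Fix $\delta>0$ and a law $p(u,t,v)$ with $I=I(V;T|U)<\infty$. Let $(U^n,T^n)$ be i.i.d., and draw $2^{n(I+2\delta)}$ codewords independently from $\prod_i p(v_i|U_i)$. A randomized rule selects a codeword whose law given $(U^n,T^n)$ is within $o(1)$ of $\prod_i p(v_i|U_i,T_i)$ in expected total variation. If $I=0$, the rule ignores $T^n$.

*Proof:* Let $\imath=\sum_i\log[p(v_i|U_i,T_i)/p(v_i|U_i)]$ and $\mathcal E=\{\imath\le n(I+\delta)\}$. Accept each codeword with probability $2^{\imath-n(I+\delta)}1_{\mathcal E}$, and select the first one accepted. Its law is the target law conditioned on $\mathcal E$. If $\theta$ is the target probability of $\mathcal E$, then no codeword is accepted with probability at most $\exp(-\theta2^{n\delta})$. By the law of large numbers, $\theta\to1$ in probability. ∎

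After finitely many selections from fresh codebooks, the true sequences may therefore be treated as i.i.d., at a cost of $o(1)$ in error probability.

Decoding uses threshold tests. Suppose the true tuple has single-letter law $p$ and a wrong candidate has law $q$. Requiring a log-likelihood ratio of at least $n(D(p\|q)-\delta)$ accepts the former with probability tending to one, and the latter with probability at most $2^{-n(D(p\|q)-\delta)}$. All code randomness is shared, and is fixed at the end.

### A. Achievable Scheme: Interactive Choice of the State Description

Consider laws on finite alphabets of the form

$$p(s)p(u)p(x|u)p(x_R|u)\,p(\hat s|s,x_R,u)\,p(v_1|\hat s,x,u)\,p(v_2|s,x_R,u,v_1)\,p(y|s,x,x_R)$$

for which

$$C'_{RS}=C_{RS}-I(\hat S;S,X_R|U)\ge0,\qquad C'_{SR}=C_{SR}-I(V_1;X|\hat S,U)\ge0 .$$

Put $\pi_1=I(V_1;\hat S|X,X_R,U,Y)$ and $\pi_2=I(V_2;S|X,X_R,U,V_1,Y)$.

*Proposition 1:* For every discrete channel and every such law,

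$$C\ge\min\begin{pmatrix}I(X;Y,V_1,V_2|X_R,U)+C'_{SR},\\ I(X,X_R;Y)-\pi_1-\pi_2,\\ I(X,X_R;Y,V_1|U)-\pi_2+C'_{SR}+C'_{RS}\end{pmatrix}.\tag{1}$$

*Proof:* Take $R>0$ below the minimum, and assume first that

$$\pi_2-C'_{RS}<I(X_R;Y,V_1|X,U).\tag{2}$$

Rates are stated up to multiples of a small $\delta$. Each block carries a message $(w',w'')$, where $w'$ has rate $\min(R,C'_{SR})$ and is given to the relay. Each block also produces two description indices:

- $k$, of rate $R_1=I(V_1;\hat S,X|U)$;
- $l=(l',l'')$, of rate $R_2=I(V_2;S|U,X_R,V_1)$, where $l'$ has rate $\min(R_2,C'_{RS})$.

A minus subscript refers to the previous block.

*Codebooks.* These are independent across blocks. For each cloud index $(w',k_-,l'_-)$ draw $U^n$. Given it, draw independently the codewords $X^n(w'')$, $X_R^n(l''_-)$ and $V_1^n(k)$, and a codebook for $\hat S$ of rate $I(\hat S;S,X_R|U)$. Within the cloud, for each $(l''_-,k)$, draw the codewords $V_2^n(l)$ from $p(v_2|u,x_R,v_1)$.

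*Conferencing.* After the block, Lemma 1 is applied three times.

1) The relay selects $\hat S^n$ and sends its index to the source.
2) The source selects $k$ using $(U^n,X^n,\hat S^n)$. Both nodes know the list of $V_1$-codewords that pass the threshold test with $\hat S^n$ given $U^n$. This list contains $k$ with high probability, and its expected size is at most $2^{n(R_1-I(V_1;\hat S|U))}$. The source sends the position of $k$ in the list, at rate $I(V_1;X|\hat S,U)$.
3) The relay selects $l$ and sends $l'$ to the source.

The link budgets are met up to $O(\delta)$. On a link of positive capacity, an $O(\delta)$ fraction of idle slots absorbs the excess. On a link of zero capacity nothing needs to be sent, since the corresponding selection ignores the selecting node's private data and the other node can repeat it.

*Decoding.* The destination works backwards. Knowing $(k,l)$, it looks for $(w',w'',k_-,l_-)$ by threshold tests on $(U,X,X_R,V_1,V_2,Y)$. The Markov structure gives

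$$I(V_1;X,X_R,Y|U)=R_1-\pi_1,\qquad I(V_2;X,Y|U,X_R,V_1)=R_2-\pi_2 .$$

The codewords that differ in a wrong candidate took no part in the selections. Hence the following conditions suffice.

| Wrong index | Redrawn variables | Condition |
|---|---|---|
| $w''$ only | $X$ | $R-C'_{SR}<I(X;Y,V_1,V_2\mid X_R,U)$ |
| $l''_-$ only | $X_R,V_2$ | $R_2-C'_{RS}<I(X_R;Y,V_1\mid X,U)+R_2-\pi_2$ |
| both | $X,X_R,V_2$ | $R-C'_{SR}+R_2-C'_{RS}<I(X,X_R;Y,V_1\mid U)+R_2-\pi_2$ |
| cloud | all but $Y$ | $R+R_1+R_2<I(X,X_R;Y)+R_1-\pi_1+R_2-\pi_2$ |

They all follow from the choice of $R$ and from (2).

The indices of the last block are delivered in $O(n)$ further slots, which is negligible over many blocks. Indices known to both nodes can be sent because $I(X,X_R;Y)>0$. If $C_{RS}>0$, the relay first shares $l''$ with the source. If $C_{RS}=0$, then $V_1$ is independent of $(X_R,Y)$ given $(X,U)$. In that case (2) gives $I(X_R;Y|X,U)>0$, and the relay sends $l''$ itself.

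Finally, suppose that (2) fails. The third term of (1) is then at most
$$I(X;Y,V_1|U)+C'_{SR}\le I(X;Y,V_1|X_R,U)+C'_{SR}.$$
Following an idea used in [12], omit $V_2$ and $l$. Only the first and last rows of the table remain, and both hold without $V_2$. ∎

*Remark 1:* With $\hat S$ and $V_1$ constant, the scheme is non-interactive and (1) is the rate of [2, Proposition 2]. That rate is at least the one in [1, Proposition 1], whose second term omits $U$ from $I(X,X_R,V,U;Y)$. From now on, $R_{\rm LSY}$ is the supremum of this special case of (1). □

### B. An Upper Bound

The next bound adapts those of [5, Theorem 1] and [6, Theorem 1] to two-way conferencing.

*Proposition 2:* For every $C_{RS}\in[0,\infty]$,

$$C\le\sup\min\begin{pmatrix}I(X;Y|S,V)-I(X;S|Y,V)+C_{SR},\\ I(X,X_R;Y)-I(V;S|X,X_R,Y)\end{pmatrix}.\tag{3}$$

The supremum is over laws $p(s)p(x,x_R)p(v|s,x,x_R)p(y|s,x,x_R)$ in which $X_R$ is a function of $V$. The bound also holds for the model of Section V, with the power constraints imposed on $(X,X_R)$.

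*Proof:* Suppose that $X$ is a function of $(W,V)$, that $W-(X,S,V)-Y$ is a Markov chain, and that $I(W;S,Y|V)<\infty$. Then

$$\begin{aligned}I(W;Y|V)-I(W;S|V)&=I(W;Y|S,V)-I(W;S|Y,V)\\&\le I(X;Y|S,V)-I(X;S|Y,V).\end{aligned}\tag{4}$$

Given a code, let $V_i=(T_{SR}^i,S^{i-1},Y_{i+1}^n)$ and $\mathbf X_i=(X_i,X_{R,i})$. The pair $(W,S^{i-1})$ determines $\mathbf X_i$ and $T_{SR}^i$, and $V_i$ determines $X_{R,i}$. There is no output feedback, so $(W,V_i)-(\mathbf X_i,S_i)-Y_i$ is a Markov chain.

Set $a_i=I(W;V_i,Y_i)$ for $i\le n$, and $a_{n+1}=I(W;T_{SR}^n,S^n)\le nC_{SR}$. Then $a_1\ge I(W;Y^n)$ and $a_{i+1}\ge I(W;V_i,S_i)$. Summing $a_i-a_{i+1}$ and using (4) gives

$$I(W;Y^n)\le nC_{SR}+\sum_i\big[I(X_i;Y_i|S_i,V_i)-I(X_i;S_i|Y_i,V_i)\big].$$

Since $S_i$ is independent of $(W,S^{i-1})$, we also have

$$\begin{aligned}I(W;Y^n)&=I(W,S^n;Y^n)-\sum_iI(S_i;W,S^{i-1},Y^n)\\&\le\sum_i\big[I(\mathbf X_i,S_i;Y_i)-I(S_i;\mathbf X_i,Y_i,V_i)\big]\\&=\sum_i\big[I(\mathbf X_i;Y_i)-I(V_i;S_i|\mathbf X_i,Y_i)\big].\end{aligned}$$

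Include a uniform time index in $V$ and apply Fano's inequality. ∎

## IV. A SPECIAL CASE AND ITS CAPACITY

In the following channel the input selects which noise component acts, as in [5, Example 2]. Here the selection also depends on the state.

Let $m$ be a positive multiple of 4, and put $d=2^{m/4}$ and $\ell=md$. Let $\mathcal G$ be the additive group of polynomials of degree less than $d$ over $\mathbb F=\mathbb F_{2^m}$, so that $|\mathcal G|=2^\ell$. Both inputs lie in $\mathcal G$. The state consists of independent uniform variables $\Theta\in\mathbb F$ and $Z_a\in\mathcal G$, $a\in\mathbb F$. The output is

$$Y=(\Theta,\;X_R,\;Y'),\qquad Y'=X+Z_{X(\Theta)} .$$

*Proposition 3:* If $C_{SR}=C_{RS}=m$, then $C=m2^{m/4}$, and (1) attains it. If $C_{RS}\le\ell$, non-interactive codes achieve at most $C_{SR}+3.5m$.

*Proof:* Take $U$ constant, independent uniform inputs, $\hat S=\Theta$, $V_1=X(\Theta)$ and $V_2=Z_{V_1}$. Then $C'_{SR}=C'_{RS}=\pi_1=\pi_2=0$, and the minimum in (1) is $\ell$. Conversely, $C\le\max I(X,X_R;Y)=\ell$.

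Now fix a non-interactive code. Let $M=T_{SR}^n$ and $J=(M,T_{RS}^n,X_R^n,\Theta^n)$. Let $\mathbf Z$ be the array of cells $Z_{i,a}$. The variable $J$ is a function of $(M,S^n)$, and $W$ is independent of $S^n$ given $M$. Hence $W$ and $\mathbf Z$ are independent given $J$, and

$$I(W;J)\le nC_{SR},\qquad I(\mathbf Z;J)\le n(C_{RS}+\ell)\le2n\ell .$$

The law $p_i$ of $X_i$ given $J$ depends only on $(M,T_{RS}^i)$. Thus $(p_i,X_i)$ is independent of $\Theta_i$.

Call $x$ *heavy* at time $i$ if $p_i(x)>d^{-2}$, and *light* otherwise. Let $E_i=X_i$ if $X_i$ is heavy, and $E_i=*$ otherwise. Then $H(E^n|J)\le n\log d^2=nm/2$.

Mark the cell $(i,a)$ if $a=x(\Theta_i)$ for some $x$ that is heavy at time $i$. For each value $j$ of $J$, order the cells with the marked ones first, and put

$$\Delta_{i,a}=\ell-H(Z_{i,a}\mid\text{earlier cells},J=j)\in[0,\ell].$$

By the chain rule, $\mathbb E\sum_{i,a}\Delta_{i,a}=I(\mathbf Z;J)\le2n\ell$.

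Given $(J,E^n)$, the outputs at heavy times are functions of marked cells, so they are independent of $W$. Given these outputs and $(W,J)$, the remaining outputs have entropy at least $\sum(\ell-\Delta_{i,a})$, summed over the unmarked cells in use. Writing $\nu_{i,a}=\Pr(X_i\text{ light},X_i(\Theta_i)=a\mid J)$, we obtain

$$I(W;Y'^n|J,E^n)\le\ell\sum_i\Pr(X_i\text{ is light and uses a marked cell})+\mathbb E\sum_{i,a}\nu_{i,a}\Delta_{i,a}.$$

Two distinct polynomials agree at $\Theta_i$ with probability less than $d/2^m=d^{-3}$. There are fewer than $d^2$ heavy polynomials, so the first term is at most $n\ell/d=nm$. The same collision bound gives $\mathbb E\sum_a\nu_{i,a}^2\le d^{-2}+d^{-3}\le2d^{-2}$. By Cauchy–Schwarz, the second term is at most $(2nd^{-2}\cdot2n\ell^2)^{1/2}=2nm$.

Altogether $I(W;Y^n)\le n(C_{SR}+3.5m)$, and Fano's inequality completes the proof. ∎

*Remark 2:* With two $m$-bit links, the bound $4.5m$ applies to $R_{\rm LSY}$ and to all its multi-letter extensions. If either link is removed, every code is non-interactive, and the capacity drops from $m2^{m/4}$ to at most $4.5m$. □

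## V. GAUSSIAN MODEL

Let
$$Y_i=X_i+X_{R,i}+S_i+Z_i,$$
where $S_i\sim\mathcal N(0,P_S)$ and $Z_i\sim\mathcal N(0,N_0)$ are independent i.i.d. sequences. The expected average input powers are at most $P$ and $P_R$. All four parameters are positive.

If $C_{SR}\ge C_{\rm full}=\mathcal C\big((\sqrt P+\sqrt{P_R})^2/(P_S+N_0)\big)$, then $C=C_{\rm full}$ [1]. We therefore assume $0\le C_{SR}<C_{\rm full}$. For $\rho\in[0,1]$ define

$$\sigma_\rho=P+P_R+2\rho\sqrt{PP_R}+P_S+N_0,$$
$$A_\rho=(1-\rho^2)P,\qquad B_\rho=2^{-2C_{SR}}\sigma_\rho-P_S-N_0 .$$

The difference $B_\rho-A_\rho$ is strictly increasing and is positive at $\rho=1$. Let $\rho_0\in[0,1)$ be the least $\rho$ with $B_\rho\ge A_\rho$. The rate achieved by ignoring the state [1, (29)] can be written as

$$R_{\rm no\,SI}=C_{SR}+\mathcal C\big(A_{\rho_0}/(P_S+N_0)\big).$$

### A. Capacity Results

For $0\le\epsilon\le P_S$, put

$$F(\epsilon)=C_{SR}+\max_{\rho_0\le\rho<1}\mathcal C\left(\left[\frac{N_0+\epsilon}{A_\rho}+\frac{P_S-\epsilon}{B_\rho}\right]^{-1}\right).$$

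*Proposition 4:* If $C_{RS}=\infty$, the capacity is

$$C=F(0)=C_{SR}+\max_{\rho_0\le\rho<1}\mathcal C\left(\left[\frac{N_0}{A_\rho}+\frac{P_S}{B_\rho}\right]^{-1}\right).\tag{5}$$

For every finite $C_{RS}\ge0$,

$$F(0)-\mathcal C\big(2^{-2C_{RS}}P_S/N_0\big)\le F\big(2^{-2C_{RS}}P_S\big)\le C\le F(0).\tag{6}$$

*Proof of achievability:* The bracket in $F(\epsilon)$ is at most $1+\epsilon/N_0$ times the bracket in $F(0)$. This gives the first inequality in (6). Since $F(P_S)=R_{\rm no\,SI}$, we may assume $C_{RS}>0$. By continuity, it suffices to treat $\rho\in(\rho_0,1)$ and $2^{-2C_{RS}}P_S<\epsilon<P_S$.

Drop the subscript $\rho$, and set

$$\hat P=P_S-\epsilon,\quad \hat N=N_0+\epsilon,\quad \eta=1+\frac{\hat P(B-A)}{B^2},\quad \tau=\sqrt{1-\frac1\eta},\quad \gamma=\frac{\tau B}{\hat P}.$$

*A scalar process.* Write $S_j$ as $\hat S_j\sim\mathcal N(0,\hat P)$ plus an independent error of variance $\epsilon$. Let $\hat Z_j=S_j-\hat S_j+Z_j$, which has variance $\hat N$. Take further independent i.i.d. sequences $G_j\sim\mathcal N(0,A/\eta)$ and $U_j\sim\mathcal N(0,(1-2^{-2C_{SR}})\sigma)$. Define the stationary processes

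$$\Phi_{j+1}=\gamma\hat S_j-\tau\Phi_j,\qquad \Gamma_{j+1}=G_{j+1}-\tau\Gamma_j .\tag{7}$$

They are independent, with variances $\eta\gamma^2\hat P=B-A$ and $A$ respectively. Hence $U_j+\Phi_j$ has variance $(\rho\sqrt P+\sqrt{P_R})^2$. With $\lambda=\sqrt{P_R}/(\rho\sqrt P+\sqrt{P_R})$, the inputs

$$X_{R,j}=\lambda(U_j+\Phi_j),\qquad X_j=(1-\lambda)(U_j+\Phi_j)+\Gamma_j\tag{8}$$

have powers $P_R$ and $P$.

Let $\Xi_j=\Phi_j+\Gamma_j$, which has variance $B$, and let

$$\tilde Y_j=Y_j-U_j=\Xi_j+\hat S_j+\hat Z_j .$$

The variance of $\tilde Y_j$ is $B+\hat P+\hat N=2^{-2C_{SR}}\sigma$, so $I(U_j;Y_j)=C_{SR}$. By (7), for $i\ge0$,

$$\tilde Y_{j+i}=(-\tau)^i\,\Xi_j+\text{a linear combination of }(\hat S_k,\hat Z_k,G_{k+1})_{k\ge j}.\tag{9}$$

Moreover, $\mathbb E[\Xi_{j+1}\tilde Y_j]=\gamma\hat P-\tau B=0$. Together with (9) at time $j+1$, this shows that $\tilde Y$ is white.

Fix a filter length $r$, and let $\eta_r=\sum_{i=0}^r\tau^{2i}$, which tends to $\eta$. By (9),

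$$\bar Y_j:=\frac1{\eta_r}\sum_{i=0}^r(-\tau)^i\tilde Y_{j+i}=G_j+D_j+\Omega_j,\qquad D_j=\Phi_j-\tau\Gamma_{j-1},$$

where $G_j$, $D_j$ and $\Omega_j$ are independent Gaussian variables and $G_j+D_j=\Xi_j$. Whiteness gives $\operatorname{Var}\Omega_j=(B+\hat P+\hat N)/\eta_r-B$. Therefore, as $r\to\infty$,

$$\frac{\operatorname{Var}G_j}{\operatorname{Var}\Omega_j}\to\frac{A}{B+\hat P+\hat N-\eta B}=\left[\frac{\hat N}{A}+\frac{\hat P}{B}\right]^{-1}.\tag{10}$$

Let $V_j=G_j+\beta D_j$, with $\beta=\operatorname{Var}G_j/\operatorname{Var}(G_j+\Omega_j)$. Costa's identity [9] states that

$$I(V_j;\bar Y_j)-I(V_j;D_j)=\mathcal C(\operatorname{Var}G_j/\operatorname{Var}\Omega_j).\tag{11}$$

*The code.* Let $j$ now index blocks of length $n$, and apply (7) and (8) coordinatewise. The initial vectors $\Phi_1$ and $\Gamma_0$ are drawn from their stationary laws as part of the random code. Block $j$ uses fresh codebooks, as follows.

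1) If $C_{SR}>0$, a common message of rate just below $C_{SR}$ is passed to the relay. It selects the Gaussian codeword $U_j$.
2) A private message of rate just below (11) selects a subcodebook of rate just above $I(V_j;D_j)$. The source knows the whole vector $D_j$ from earlier blocks. It selects $V_j$ from this subcodebook by Lemma 1, and sets $G_j=V_j-\beta D_j$.
3) After the block, the relay selects $\hat S_j$ from $S_j$ by Lemma 1. It sends the index to the source, which is possible because $\frac12\log(P_S/\epsilon)<C_{RS}$. Both nodes then compute $\Phi_{j+1}$.

For a fixed number of blocks, the joint law of all these vectors is within $o(1)$ of $n$ independent copies of the scalar process. The destination decodes and subtracts every $U_j$, forms $\bar Y_j$, and decodes each private message by a threshold test. Codewords in the wrong subcodebooks are independent of $\bar Y_j$, and their total rate is below $I(V_j;\bar Y_j)$. So the error probability vanishes.

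The last $r$ blocks carry dummy private messages, at a negligible cost over many blocks. To enforce the power constraints, design for slightly smaller powers and replace any violating block by zero, an event of vanishing probability. Letting $r\to\infty$ in (10) gives the claimed rate. ∎

The converse needs an extremal inequality. Let $\mu$ be a law of $(X,S)$ on $\mathbb R^2$ with finite covariance matrix $K_\mu$. Let $Y=X+S+Z$, with $Z\sim\mathcal N(0,N_0)$ independent of $(X,S)$. Define the translation-invariant quantities

$$f(\mu)=I(X;Y|S)-I(X;S|Y),\qquad g(\mu)=I(Z;X,Y).$$

*Lemma 2:* Let $0<A<B$ and $\Sigma=\operatorname{diag}(A,P_S)$, and put

$$f^*=\mathcal C\big([N_0/A+P_S/B]^{-1}\big),\qquad g^*=\mathcal C\big((N_0+B)/P_S\big)-f^* .$$

There exist $\kappa>0$, $\zeta>0$ and $\Lambda\succeq0$ such that, for every $\mu$,

$$f(\mu)-\kappa g(\mu)\le f^*-\kappa g^*+\operatorname{tr}\Lambda(K_\mu-\Sigma).\tag{12}$$

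For laws under which $X$ and $S$ are independent, the right side may be reduced by $\zeta$.

The proof is in the Appendix.

*Proof of the converse in Proposition 4:* Fix a law in (3), and call its minimum $R$. Put $\rho=|\mathbb E[XX_R]|/\sqrt{PP_R}$. Then $\mathbb E Y^2\le\sigma_\rho$, and $X-X_R\,\mathbb E[XX_R]/P_R$ has second moment at most $A_\rho$.

Let $\mu_V$ be the law of $(X,S)$ given $V$. Since $V$ determines $X_R$, and $S$ is independent of the inputs,

$$\mathbb E K_{\mu_V}\preceq\operatorname{diag}(A_\rho,P_S).\tag{13}$$

Given $(X,X_R,Y)$, the variables $Z$ and $S$ determine each other. Hence

$$\mathbb E g(\mu_V)=I(Z;X,X_R,Y,V)=\mathcal C(N_0/P_S)+I(V;S|X,X_R,Y).$$

Also $I(X,X_R;Y)\le\frac12\log[\sigma_\rho/(P_S+N_0)]$. The two terms of (3) thus give

$$R\le C_{SR}+\mathbb E f(\mu_V),\qquad R\le\tfrac12\log(\sigma_\rho/P_S)-\mathbb E g(\mu_V).\tag{14}$$

Let $\phi(\rho)=N_0/A_\rho+P_S/B_\rho$. There are three cases.

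- If $B_\rho>A_\rho>0$, apply Lemma 2 with $(A,B)=(A_\rho,B_\rho)$. Note that $\frac12\log(\sigma_\rho/P_S)=C_{SR}+f^*+g^*$. Add $\kappa$ times the second inequality in (14) to the first, and use (12) and (13). This gives $R\le C_{SR}+f^*=C_{SR}+\mathcal C(1/\phi(\rho))$.
- If $B_\rho\le A_\rho$, use $R\le\frac12\log[\sigma_\rho/(P_S+N_0)]$. This bound increases with $\rho$, and equals $C_{SR}+\mathcal C(1/\phi(\rho_0))$ at $\rho_0$.
- If $\rho=1$, then $V$ determines $X$, so $R\le C_{SR}$.

In every case $R\le F(0)$. ∎

*Remark 3:* A code for the multiple access channel of [5] with common rate $R_c$ is a code for our model with $C_{SR}=R_c$ and $C_{RS}=\infty$. Our scheme is of this kind. Hence (5) also gives the capacity region of that channel in the Gaussian case: for $R_c<C_{\rm full}$, the largest sum rate is $F(0)$ evaluated at $C_{SR}=R_c$. □

In the next result, $R_{\rm LSY}$ is optimized over all distributions that meet the power constraints, including non-Gaussian ones and time sharing.

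*Proposition 5:* If

$$\rho_0N_0\sqrt P\ \ge\ 2^{-2C_{SR}}P_S\sqrt{P_R},\tag{15}$$

then $C=R_{\rm no\,SI}$ for every $C_{RS}\in[0,\infty]$. If (15) fails, as it does whenever $C_{SR}=0$, then

$$\sup_{C_{RS}}R_{\rm LSY}<F(0).$$

In that case $R_{\rm LSY}<C$ for all sufficiently large $C_{RS}$.

*Proof:* The function $\phi$ is strictly convex on $[\rho_0,1)$ and diverges at 1, so it has a unique minimizer $\rho^*$. Its derivative is

$$\phi'(\rho)=\frac{2\rho PN_0}{A_\rho^2}-\frac{2^{1-2C_{SR}}P_S\sqrt{PP_R}}{B_\rho^2}.$$

Either $\rho_0=0$ or $A_{\rho_0}=B_{\rho_0}$. Hence (15) is equivalent to $\phi'(\rho_0)\ge0$. If it holds, then $\rho^*=\rho_0>0$ and $F(0)=R_{\rm no\,SI}$.

Otherwise $\rho^*>\rho_0$. Take any law in $R_{\rm LSY}$, with rate $R$, and set $V=(U,X_R,V_2)$. The first two terms of (1) equal those of (3), and every $\mu_V$ is a product law. The three cases of the converse bound $R$ by a continuous function of $\rho\in[0,1]$, which reaches $F(0)$ only at $\rho^*$. So $R$ is uniformly below $F(0)$ outside any neighborhood of $\rho^*$.

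Near $\rho^*$, apply the product-law form of Lemma 2 with the fixed pair $(A_{\rho^*},B_{\rho^*})$. By (13) and (14),

$$(1+\kappa)R\le(1+\kappa)F(0)-\zeta+\Lambda_{11}(A_\rho-A_{\rho^*})+\frac\kappa2\log\frac{\sigma_\rho}{\sigma_{\rho^*}}.$$

In a small enough neighborhood, the last two terms total at most $\zeta/2$. None of these bounds involves $C_{RS}$. The final claim follows from (6). ∎

### B. Numerical Results and Discussion

The table gives rates in bits for $P=P_R=P_S=N_0=1$ and $C_{RS}=\infty$. The third column uses the Gaussian distributions of [1]. This amounts to replacing $P_S/B_\rho$ in (5) by $P_S(A_\rho+N_0)/[A_\rho(B_\rho+N_0)]$.

| $C_{SR}$ | State ignored | Rate of [1] | Capacity (5) | Upper bound of [1] |
|---|---|---|---|---|
| 0 | 0.292 | 0.344 | 0.377 | 0.500 |
| 0.2 | 0.492 | 0.503 | 0.523 | 0.636 |
| 0.6 | 0.734 | 0.734 | 0.734 | 0.760 |

For these parameters, (15) holds once $C_{SR}$ exceeds about 0.451. The state information thus becomes useless well before $C_{SR}$ reaches $C_{\rm full}\approx0.792$.

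## VI. CONCLUDING REMARKS

The relay-to-source link can do more than enable joint forwarding of a compression index. In the Gaussian model, it lets the source precode against an analog transmission of past states, and this achieves capacity when the link is unlimited. In discrete channels, it lets the source steer the relay's description, which can raise the rate exponentially. We have not determined the capacity of general discrete channels, nor the exact Gaussian capacity for finite $C_{RS}$ when (15) fails.

## APPENDIX: PROOF OF LEMMA 2

For $\kappa>0$ and $\Lambda\succeq0$, write $L_\Lambda(\mu)=f(\mu)-\kappa g(\mu)-\operatorname{tr}\Lambda K_\mu$. We have $f\le\mathcal C(\operatorname{Var}X/N_0)$ and $g\ge0$. When $f$ is finite, $I(X;S,Y)<\infty$ and $f=I(X;Y)-I(X;S)$.

*Step 1: Gaussian laws.* For $b\ge A$, put

$$u=\Big[\frac{N_0}A+\frac{P_S}b\Big]^{-1},\quad D_b=\frac{P_SA(1+u)}{A+ub},\quad f_b=\mathcal C(u),\quad g_b=\mathcal C\Big(\frac{N_0}{D_b}\Big).$$

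The values $D_b$ cover $(0,P_S]$, and $D_b=P_S$ only at $b=A$. Substitution gives $f_b+g_b=\mathcal C((N_0+b)/P_S)$, so $(f_B,g_B)=(f^*,g^*)$.

Take a Gaussian law with $K\preceq\Sigma$ and $g<\infty$. Let $a=\operatorname{Var}X$, let $\beta$ be the regression coefficient of $S$ on $X$, and choose $b$ with $D:=\operatorname{Var}(S|X)=D_b$. Then

$$g=g_b,\qquad f=\mathcal C\Big(\frac{a(1+\beta)^2}{D+N_0}\Big)-\mathcal C\Big(\frac{a\beta^2}D\Big).$$

We claim that $f\le f_b$. This is immediate if $a=0$. If $a>0$ and $b=A$, then $\beta=0$ and the claim again follows, with equality at $K=\Sigma$.

In the remaining case, $K\preceq\Sigma$ is equivalent to

$$\frac1a\ge\frac1A+\frac{\beta^2}{P_S-D}.\tag{16}$$

Define

$$p_1=\frac Au=N_0+\frac{P_SA}b,\qquad p_2=\Big[\frac{1+u}D+\frac u{P_S-D}\Big]^{-1}=\frac{P_SA(b-A)}{b(A+ub)} .$$

Their sum is $D+N_0$. By Cauchy–Schwarz and (16),

$$\frac{(1+\beta)^2}{D+N_0}\le\frac1{p_1}+\frac{\beta^2}{p_2}\le\frac ua+\frac{(1+u)\beta^2}D,$$

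which is the claim. Equality holds when $\beta=p_2/p_1$ and (16) is tight. Let $K^*$ be this covariance for $b=B$. The matrix $\Sigma-K^*\succeq0$ is singular and has a nonzero off-diagonal entry. Its kernel is therefore spanned by a vector with two nonzero entries.

With $\nu=N_0/A$, differentiation along the curve gives

$$\frac{dg_b}{df_b}=\frac{\nu b+P_S}{P_S}\cdot\frac{(1+\nu)b+P_S}{b+P_S+N_0}-1 .$$

Both fractions increase strictly with $b$, and the value at $b=A$ is $N_0/P_S>0$. Fix $\kappa$ to be the reciprocal of this slope at $b=B$. Then $B$ is the unique maximizer of $f_b-\kappa g_b$.

For $\Sigma'\succ0$, let $\Psi(\Sigma')$ be the supremum of $f-\kappa g$ over Gaussian laws with $K\preceq\Sigma'$. We have shown that $\Psi(\Sigma)=f^*-\kappa g^*$.

*Step 2: Rotation.* Take independent triples $(X_j,S_j,Z_j)$, $j=1,2$, where $(X_j,S_j)$ has a centered law $\mu_j$ with finite $f$ and $g$. Fix nonzero $c,s$ with $c^2+s^2=1$. For each variable write $\xi_+=c\xi_1+s\xi_2$ and $\xi_-=s\xi_1-c\xi_2$. The noises $Z_+$ and $Z_-$ are again independent $\mathcal N(0,N_0)$ variables.

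Let $\mu_+$ be the law of $(X_+,S_+)$ given $Y_-$, and let $\mu_-$ be the law of $(X_-,S_-)$ given $S_+$. Put $W=(X_1,X_2)$. Adding and subtracting $I(W;S_+,Y_-)$, and applying (4) twice, we get

$$\begin{aligned}f(\mu_1)+f(\mu_2)&=I(W;Y_+,Y_-)-I(W;S_+,S_-)\\&=\big[I(W;Y_+|Y_-)-I(W;S_+|Y_-)\big]+\big[I(W;Y_-|S_+)-I(W;S_-|S_+)\big]\\&\le\mathbb Ef(\mu_+)+\mathbb Ef(\mu_-).\end{aligned}$$

Since $(W,Y_+,Z_+)$ determines $S_+$,

$$g(\mu_1)+g(\mu_2)=I(Z_+;W,Y_+,Y_-)+I(Z_-;W,Y_+,Y_-,Z_+)\ge\mathbb Eg(\mu_+)+\mathbb Eg(\mu_-).$$

Let $m_\pm$ be the means of $\mu_\pm$. The law of total covariance now gives

$$L_\Lambda(\mu_1)+L_\Lambda(\mu_2)\le\sum_\pm\mathbb E\big[L_\Lambda(\mu_\pm)-m_\pm^{\mathsf T}\Lambda m_\pm\big].\tag{17}$$

In particular, if $\mu_1$ and $\mu_2$ both maximize $L_\Lambda$, then $\Lambda m_\pm=0$ almost surely.

*Step 3: Existence of maximizers.* We show that $L_\Lambda$ is upper semicontinuous under weak convergence of centered laws with bounded second moments. Limits of such laws are centered. Mutual information and $\operatorname{tr}\Lambda K_\mu$ are lower semicontinuous, so it remains to treat

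$$f=h(X+Z)-h(Z)-I(S;X+Z)-I(X;S|Y).$$

Up to a constant, $h(X+Z)$ equals $\mathbb E|X+Z|\log e$ minus the divergence from the standard Laplace law. The moment converges by uniform integrability, so this entropy is upper semicontinuous.

The law of $(X,S)$ given $Y=y$ is $\mu$ reweighted by a bounded, positive, continuous function. It therefore converges weakly, and the density of $Y$ converges pointwise. By Fatou's lemma, $I(X;S|Y)$ is lower semicontinuous. This proves the semicontinuity of $L_\Lambda$.

If $\Lambda\succ0$, the bound $f\le\mathcal C(\operatorname{Var}X/N_0)$ forces a centered maximizing sequence to have bounded second moments. By tightness, a maximizer exists.

*Step 4: A Gaussian maximizer.* Let $\Lambda\succ0$, and apply (17) to two copies of a maximizer. Then $\mathbb E[S_-|S_+]=0$ for every $(c,s)$. For the characteristic function $\psi$ of $S$, this says

$$y\,\psi'(x)\psi(y)=x\,\psi(x)\psi'(y)\qquad(x,y\ne0).$$

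Divide by $y$ and let $y\to0$. This gives $\psi'(x)=-x\operatorname{Var}(S)\psi(x)$, so $S$ is Gaussian. It is nondegenerate because $g<\infty$.

Since $g=h(Y|X)-h(S|X)$, we have $f+g=h(Y)-h(S)$, and therefore

$$f-\kappa g=h(Y)-h(S)+(1+\kappa)\big[h(Z|X,Y)-h(Z)\big].$$

Replace the law by the Gaussian law with the same covariance. This preserves $h(S)$ and does not decrease $h(Y)$ or $h(Z|X,Y)$. So that Gaussian law is also a maximizer.

*Step 5: Proof of (12).* Apply Step 2 to Gaussian laws, with $c=s$. The laws $\mu_\pm$ are Gaussian, with covariances at most $(K_{\mu_1}+K_{\mu_2})/2$. Hence $\Psi$ is midpoint concave. It is finite and monotone, so it is locally bounded and therefore concave.

Let $\Lambda$ be a supergradient of $\Psi$ at $\Sigma$. Monotonicity gives $\Lambda\succeq0$. For a Gaussian law with covariance $K$, use $f-\kappa g\le\Psi(K+\delta I)$ and let $\delta\to0$ to obtain (12). By Step 4, every $\mu$ then satisfies

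$$L_{\Lambda+\delta I}(\mu)\le L^*:=\Psi(\Sigma)-\operatorname{tr}\Lambda\Sigma .$$

Letting $\delta\to0$ proves (12) in general.

*Step 6: Product laws.* At $\mathcal N(0,K^*)$, inequality (12) forces $\operatorname{tr}\Lambda(\Sigma-K^*)=0$, so this law attains $L^*$. Also $\Lambda\neq0$, because $f-\kappa g$ is unbounded over Gaussian laws. By Step 1, $\Lambda=ww^{\mathsf T}$ with $w_1w_2\ne0$ and $K^*w=\Sigma w$.

On product laws, $\operatorname{tr}\Lambda K_\mu=w_1^2\operatorname{Var}X+w_2^2\operatorname{Var}S$. Product laws are closed under weak limits. So the argument of Step 3 gives a law $\mu$ that maximizes $L_\Lambda$ among them. Suppose that $L_\Lambda(\mu)=L^*$.

Apply (17) to two copies of $\mu$. It gives $w^{\mathsf T}m_-=0$. Independence gives $\mathbb E[X_-|S_+]=0$, and hence $\mathbb E[S_-|S_+]=0$. As in Step 4, $\mathcal N(0,K_\mu)$ also attains $L^*$.

Now apply (17) to $\mathcal N(0,K_\mu)$ and $\mathcal N(0,K^*)$. The conditions $w^{\mathsf T}m_\pm=0$ become

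$$w^{\mathsf T}(K_\mu-K^*)(1,1)^{\mathsf T}=w^{\mathsf T}(K_\mu-K^*)(0,1)^{\mathsf T}=0 .$$

Thus $K_\mu w=K^*w=\Sigma w$. Both $K_\mu$ and $\Sigma$ are diagonal, so $K_\mu=\Sigma$. This gives $f_A-\kappa g_A=\Psi(\Sigma)$, which contradicts the uniqueness in Step 1. Hence $\zeta=L^*-L_\Lambda(\mu)>0$. ∎

## REFERENCES

[1] M. Li, O. Simeone and A. Yener, "Message and state cooperation in a relay channel when the relay has strictly causal state information," arXiv:1102.0755, 2011.

[2] M. Li, O. Simeone and A. Yener, "Message and state cooperation in a relay channel when only the relay knows the state," arXiv:1102.0768, 2011.

[3] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

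[5] A. Zaidi and S. Shamai, "On cooperative multiple access channels with delayed CSI at transmitters," arXiv:1409.0454, 2014.

[6] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139, 2021.

[7] O. Kosut, M. Effros and M. Langberg, "On the benefit of cooperation in relay networks," arXiv:2202.01878, 2022.

[8] P. Noorzad, M. Effros and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," arXiv:1601.06113, 2016.

[9] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[10] R. Zamir, S. Shamai and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[11] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

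[12] J. Hou and G. Kramer, "Short message noisy network coding with a decode–forward option," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
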